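# The Sparsity Threshold for Cox Regression with a Time-Dependent Exposure

Claude

*Autonomous unpublished manuscript*

## Abstract

The theory of bootstrap intervals for the debiased Cox Lasso assumes $k=o(\sqrt n)$, where $k=s\log(ep)$ and $s$ of the $p$ confounders are active. We determine how far this condition can be relaxed for a binary exposure that is redrawn, with overlap, at each of $m$ visits. The confounders are updated with probability at most $(r-1)/(m-1)$ per visit, and censoring may depend on the observed history. Assume bounded covariates, coefficients, relative risks and censoring rates, and a baseline hazard of bounded variation that is bounded above and below. For $p\ge s^{2+\nu}$ with fixed $\nu>0$, the minimax length of a confidence interval for the log hazard ratio is of order
$$
\frac1{\sqrt n}+\frac1m\min\Big\{\frac{\sqrt r\,k}{n},\ \sqrt{\frac{rk}{n}},\ r\Big\}.
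$$
For $k\le n$, the threshold for root-$n$ inference is therefore $m\sqrt{n/r}$. A sequentially balanced estimator attains the bound without a propensity model, though not in polynomial time. When $r=o(m)$, a stopped version admits valid wild and Efron bootstrap intervals below the threshold. With sufficiently large penalty constants, the debiased Cox intervals can fail just above $\sqrt n$, for every $m$.

## 1 Introduction

The proportional hazards model [1, 2] is the standard tool for relating an exposure to a censored event time. With many potential confounders it is often fitted by the Lasso [3], and intervals are obtained by debiasing [4, 5]. Schemet and Friedrich-Welz [6] calibrate the debiased Cox estimator with a wild bootstrap and an Efron bootstrap of its score contributions. Their sparsity assumption (A5) is $s\log p=o(\sqrt n)$, and they name larger covariate sets and time-dependent covariates as open directions. The Cox theory in [7, 8] allows time-dependent covariates but needs at least as much sparsity. Fan et al. [9] treat a baseline exposure using a propensity working model.

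The square-root condition is necessary in linear and binary regression with unknown design [10–12]. Additional covariate data can weaken it. In linear regression with $N$ covariate records, Chen and Zhang [13] obtain root-$n$ inference when the regression of the exposure on the confounders has sparsity $o(\sqrt N/\log p)$. A cohort seen at $m$ visits supplies about $nm$ records, which suggests a threshold of $\sqrt{nm}$.

Repeated exposure also allows comparisons within a subject, as in case-crossover methods [14, 15]. These comparisons are distorted when the end of observation depends on earlier exposure. In panel data, related feedback causes a bias of order $1/m$ [16] and can prevent identification [17].

We determine the minimax interval length when both sources of information are available. Counting records gives the right answer if the confounders may change at every visit. If they change less often, the threshold is higher. For $s\log(ep)\le n$ it equals $m\sqrt{n/r}$, where $r$ bounds the expected number of confounder values per subject. With time-fixed confounders and $m\ge\sqrt n$, no sparsity is needed. These statements hold under the assumptions of Section 2.1, and necessity requires $p\ge s^{2+\nu}$. We know of no earlier bound, upper or lower, with this dependence on $m$ and $r$.

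The lower bound uses the sparse-mixture method of [10]. Its new ingredient is a feedback mechanism whose likelihood ratio telescopes over visits. The upper bound builds on balancing weights [18–20], exponential potentials for online balancing [21], inverse censoring weights [22] and the Mantel–Haenszel ratio [23]. Its new ingredient is a proof that substantial predictable weights can keep the accumulated imbalance inside a fixed convex set, even when subjects leave selectively.

Section 2 defines the model and the estimators, and Section 3 the bootstrap intervals. Section 4 states the main results. Section 5 gives an example in which the debiased intervals fail, and Section 6 discusses the scope of the results. All proofs are in the Supplementary Material.

## 2 Methods

### 2.1 Data structure and Cox model

We observe $n\ge8$ i.i.d. subjects on $[0,1]$. Visits take place at $t_l=l/m$, $l=0,\dots,m-1$. The exposure $A_i(t)\in\{0,1\}$ and the confounders $Z_i(t)\in\mathbb R^p$ are constant on each *period* $(t_l,t_{l+1}]$. Write $X_i=(A_i,Z_i)$ and $S_i=2A_i-1$. Let $N_i$ count observed failures, and let $Y_i$ be the left-continuous at-risk indicator.

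A visit has two stages. In stage one, the subject drops out, has its confounders updated, or does neither. At the first visit, stage one just supplies the initial confounders. In stage two, the exposure is drawn. All these events are recorded.

Fix $M\ge5$ and integers $1\le r\le m$ and $1\le s\le p$. Let $\mathcal P$ be the class of laws satisfying the following conditions. Intensities and probabilities are conditional on the subject's observed past and may depend on it arbitrarily.

- **(B1) Cox model and censoring.** The failure intensity is $Y_i(t)\lambda_0(t)\exp\{\theta A_i(t)+Z_i(t)^\top\gamma\}$. Between visits, censoring has intensity at most $M$. At a visit, the dropout probability is at most $1-e^{-M/m}$.
- **(B2) Boundedness and sparsity.** Each of $|\theta|$, $\|\gamma\|_\infty$, $\|Z_i(t)\|_\infty$ and $|Z_i(t)^\top\gamma|$ is at most $M$, and $\|\gamma\|_0\le s$.
- **(B3) Baseline hazard.** We have $1/M\le\lambda_0\le M$, and $\lambda_0$ has total variation at most $M$.
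- **(B4) Overlap.** In stage two, each exposure value has probability at least $1/M$.
- **(B5) Confounder updates.** At each visit after the first, an update has probability at most $(r-1)/(m-1)$.

Thus $r=1$ means time-fixed confounders, and $r=m$ leaves updates unrestricted.

Let $\ell_n$ be the log partial likelihood divided by $n$, and put $\Sigma_0=-\mathbb E\nabla^2\ell_n(\theta,\gamma)$. Let $\mathcal P^\circ\subset\mathcal P$ be the subclass in which $\Sigma_0$ has eigenvalues in $[1/M_0,M_0]$, for a sufficiently large absolute constant $M_0$. For $m=1$, the laws in $\mathcal P^\circ$ satisfy the model assumptions (A1)–(A4) of [6].

Fix $\alpha\in(0,1/2)$. For a class $\mathcal Q$, define
$$
\mathcal L(\mathcal Q)=\inf_{\mathrm{CI}}\sup_{P\in\mathcal Q}\mathbb E_P|\mathrm{CI}|.
$$
The infimum runs over intervals that cover $\theta$ with probability at least $1-\alpha$ throughout $\mathcal Q$. They may depend on $M$, $r$ and $s$.

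Positive constants $c,C$ may change between occurrences. They depend only on $M$, $\alpha$ and the exponent $\nu$ of Theorem 1. We write $[x]_M$ for the projection of $x$ onto $[-M,M]$.

### 2.2 Debiased Cox estimator

We recall the estimator of [6], with $X_i(t)$ in place of $X_i$. The Lasso $\hat\beta$ maximizes $\ell_n(\beta)-\lambda\|\beta\|_1$. The score contributions are
$$
\psi_i(\beta)=\int_0^1\{X_i(t)-\bar X(t,\beta)\}\,dN_i(t),
$$
where $\bar X(t,\beta)$ is the risk-set mean with weights $e^{X_i(t)^\top\beta}$.

The exposure coordinate of $\psi_i(\hat\beta)$ is regressed on the other coordinates by minimizing the mean squared residual plus $\lambda'\|\cdot\|_1$. If $\hat u$ is the solution and $\hat\tau^2$ its mean squared residual, put $\hat\Theta_A=(1,-\hat u^\top)/\hat\tau^2$. The debiased estimator is
$$
\tilde\theta=\hat\beta_A+\hat\Theta_A\nabla\ell_n(\hat\beta).
$$

### 2.3 Balanced estimator

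Split the subjects into a pilot half and a main half, and put
$$
\bar\lambda=M+Me^{2M},\qquad \kappa=e^{-\bar\lambda}/M,\qquad c_0=\frac1{4(\bar\lambda+M+1)}.
$$
The constant $\bar\lambda$ bounds the intensity of leaving the risk set between visits.

**Pilot fit.** Let $\Gamma$ be the set of $s$-sparse vectors with entries in $(sn)^{-1}\mathbb Z\cap[-M,M]$. For a vector $g$, define
$$
f_g(z)=\exp([z^\top g]_M),\qquad \mu_g(z,z')=\frac{f_g(z)}{f_g(z)+f_g(z')}.
$$
Arrange the pilot subjects in disjoint pairs. A pair is *informative* if one member fails while both are at risk and unexposed. Let $z,z'$ be their confounders at that time, and let $\zeta$ indicate that the first member failed. Choose $\hat g\in\Gamma$ to minimize the sum of $\{\zeta-\mu_g(z,z')\}^2$ over informative pairs.

**Blocks.** Form $J=\lfloor m/L\rfloor$ consecutive blocks of $L=1+\lfloor c_0m/r\rfloor$ periods each. Then $J\le r/c_0$ and $JL\ge m/2$. Any remaining periods receive weight zero.

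For a subject $i$ in the main half, let $Y_{ij}$ and $Z_{ij}$ be its risk status and confounders after stage one of the first visit of block $j$. The subject is *eligible* at a time in that block if it is at risk and has had no further update. Define vectors indexed by the main half:
$$
\mathbf f_j(g)=\big(Y_{ij}f_g(Z_{ij})\big)_i,\qquad
v_j(g)=\mathbf f_j(g)-\frac{\|\mathbf f_j(g)\|_1}{\|\mathbf f_j(\hat g)\|_1}\,\mathbf f_j(\hat g).
$$
Both are zero if nobody is at risk.

**Weights.** We construct a vector $w(t)$ of signed weights recursively. Its *balance* is $B(t)=m\int w(u)\,du$, integrated from the start of the current block to $t$. Let $B_j$ be the balance at the end of block $j$. Put
$$
\bar k=s\log(epn),\qquad \varepsilon^2=\min(1,\bar k/n),\qquad \eta^2=\frac{\bar k+J}{nJ\varepsilon^2},
$$
$$
\mathcal E(x,v)=\exp\{|v^\top x|-3\|v\|_2^2/\kappa^2\},\qquad
\omega_j(g)=\prod_{j'<j}\mathcal E\big(B_{j'},\eta v_{j'}(g)\big),
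$$
$$
\Psi_j(x)=\mathcal E\big(x,\mathbf f_j(\hat g)/\sqrt n\big)+\frac{\sum_{g\in\Gamma}\omega_j(g)\,\mathcal E(x,\eta v_j(g))}{\sum_{g\in\Gamma}\omega_j(g)}.
$$

Fix $H\ge4$. For $t$ in block $j$, let $B^\circ$ be the balance at the start of the current period. Choose $w(t)$ to maximize $\sum_iS_i(t)w_i$ subject to
$$
\begin{gathered}
w_i=0\ \text{ for ineligible } i,\qquad S_i(t)w_i\ge0\ \text{ for eligible } i,\\
\|B^\circ+w\|_\infty\le1,\qquad \Psi_j(B^\circ+w/\kappa)\le H.
\end{gathered}\tag{1}
$$
Among the maximizers take the one of least Euclidean norm. Lemma S2 shows that this convex program is always feasible. The weights are predictable, and $|w_i|\le2$.

**Estimator.** For $a\in\{0,1\}$ define
$$
D_a(t)=\sum_i\int_0^t\mathbb 1\{A_i=a\}\,|w_i|\,dN_i,\qquad
\check\theta(t)=\Big[\log\frac{D_1(t)}{D_0(t)}\Big]_M.
$$
Set $\check\theta(t)=0$ if either count is zero.

## 3 Bootstrap inference

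Both schemes in [6] multiply fixed score contributions by random weights $\xi_i$. The wild bootstrap uses i.i.d. weights from a fixed law with mean zero, variance one and finite fourth moment. Efron's bootstrap uses multinomial resampling counts minus one. For the debiased estimator, the bootstrap deviation is $n^{-1}\hat\Theta_A\sum_i\xi_i\psi_i(\hat\beta)$.

For the balanced estimator, we stabilize the variance by stopping. Apply Section 2.3 to half of the subjects and call the resulting estimate $\bar\theta$. Apply it again to the other half, and put
$$
\varphi_i(t)=\int_0^tw_ie^{-\bar\theta A_i}\,dN_i,\qquad
\sigma=\inf\Big\{t:\sum_i\varphi_i(t)^2\ge c_*n\Big\}\wedge1.
$$
Here $c_*>0$ is a sufficiently small constant depending only on $M$. The estimate is $\check\theta(\sigma)$, and its bootstrap deviation is $D_0(\sigma)^{-1}\sum_i\xi_i\varphi_i(\sigma)$.

The endpoints of the *basic interval* are the estimate minus the conditional $(1-\alpha/2)$- and $(\alpha/2)$-quantiles of the deviation.

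## 4 Minimax bounds and asymptotic justification

Put $k=s\log(ep)$ and
$$
\Delta=\frac1m\min\Big\{\frac{\sqrt r\,k}{n},\ \sqrt{\frac{rk}{n}},\ r\Big\}.
$$
The first two theorems are finite-sample statements and impose no relation between $m$ and $n$.

**Theorem 1 (Lower bound).** *Fix $\nu>0$ and assume $p\ge s^{2+\nu}$. Then*
$$
\mathcal L(\mathcal P)\ge c\,(n^{-1/2}+\Delta).
$$
*The same bound holds for $\mathcal L(\mathcal P^\circ)$ if $k\le n/\log(enr)$. For larger $k$, it holds for $\mathcal L(\mathcal P^\circ)$ with $\Delta/\sqrt{\log(enr)}$ in place of $\Delta$.*

The bound applies to every interval, and hence to every choice of bootstrap weights, studentization and tuning rule.

**Theorem 2 (Matching interval).** *Let $H=32/\alpha$. For all $s\le p$ and $P\in\mathcal P$,*
$$
P\big\{|\check\theta(1)-\theta|\le C(n^{-1/2}+\Delta)\big\}\ge1-\alpha.
$$
*Consequently, $\mathcal L(\mathcal P)\asymp n^{-1/2}+\Delta$ whenever $p\ge s^{2+\nu}$.*

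Substituting special values of $m$ and $r$ gives the thresholds.

**Corollary 1 (Sparsity thresholds).** *Let $n\to\infty$ with $p\ge s^{2+\nu}$. In each setting below, $\mathcal L(\mathcal P)=O(n^{-1/2})$ if and only if the stated condition holds.*

| Setting | Condition |
|---|---|
| One visit, $m=1$ | $k=O(\sqrt n)$ |
| Unrestricted updates, $r=m$ | $k=O(\sqrt{nm}+m)$ |
| Time-fixed confounders, $r=1$ | $\min(k,n)=O(m\sqrt n)$ |
| Any $r$, with $k\le n$ | $k=O(m\sqrt{n/r})$ |

*Heuristic argument.* While a subject's confounders stay fixed, exposed and unexposed time can be cancelled against each other. About one period, of length $1/m$, remains uncancelled when that stretch ends without warning. There are about $nr$ such remainders. Balancing them against $e^k$ candidate risk functions leaves a total of $\sqrt{nrk}/m$. Multiplying by the pilot error $\sqrt{k/n}$ and dividing by the information $n$ gives the first term of $\Delta$. The proofs in Sections S1 and S2 do not rely on this sketch.

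**Theorem 3 (Bootstrap validity).** *Let $n\to\infty$, $r/m\to0$ and $\sqrt n\,\Delta\to0$. Choose $H\to\infty$ so slowly that*
$$
(\sqrt n\,\Delta+r/m+n^{-1/6})\log H\to0.
$$
*Along every sequence of laws in $\mathcal P$, the wild and Efron basic intervals based on $\check\theta(\sigma)$ have coverage tending to $1-\alpha$ and length $O_p(n^{-1/2})$.*

## 5 An example

The debiased estimator does not share this gain from repeated exposure.

**Theorem 4 (Failure of the debiased intervals).** *Let $\lambda=C_1\sqrt{\log p/n}$ and $\lambda'=C_2\sqrt{\log p/n}$, with $C_1,C_2$ fixed and larger than an absolute constant. Assume $s\log p/\sqrt n\to\infty$ and $\log p\le\sqrt n$. For every sequence $m$, there are laws in $\mathcal P^\circ$ with time-fixed confounders such that:*

1. *the Lasso selects the exposure with probability tending to one;*
2. *the wild and Efron basic intervals based on $\tilde\theta$ have coverage tending to zero.*

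For instance, let $m\asymp n^{1/4}$. The intervals of Theorem 4 can fail once $k$ exceeds $n^{1/2}$ in order. The optimal threshold is $n^{5/8}$ with unrestricted updates and $n^{3/4}$ with time-fixed confounders.

## 6 Discussion

For baseline covariates and $p\ge s^{2+\nu}$, the order of the sparsity condition in [6] cannot be improved. With a repeatedly redrawn exposure it can, and Theorems 1 and 2 give the exact order of the improvement over $\mathcal P$. When $r=o(m)$, the same two resampling schemes remain valid below the new threshold, provided they act on balanced contributions.

The results concern one prespecified binary exposure with overlap at every visit. The estimator needs $M$, $r$ and $s$, enumerates a grid of sparse vectors, and is not claimed to have efficient variance. Conditions (B1)–(B3) are stronger than their counterparts in [6]. The lower bound lets dropout or updates depend on the previous exposure, so it does not settle models without such feedback. It also leaves open the range in which $p$ is at most about $s^2$.

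# Supplementary Material

## S1 Proof of the lower bound

**Lemma S1 (Information matrix).** *Suppose (B1)–(B5) hold with $M=5$. Suppose also that, for every $t\in(0,1]$ and given $Y_1(t)=1$, the covariance of $Z_1(t)$ has eigenvalues in $[1/4,2]$ and $P\{A_1(t)=1\mid Z_1(t)\}\in[1/4,3/4]$. Then the law belongs to $\mathcal P^\circ$.*

*Proof.* With $e_i=\exp(\theta A_i+Z_i^\top\gamma)$,
$$
\Sigma_0=\frac1n\,\mathbb E\int_0^1\frac{\sum_{i,i'}Y_iY_{i'}e_ie_{i'}(X_i-X_{i'})^{\otimes2}}{2\sum_iY_ie_i}\,\lambda_0\,dt.
$$
The $e_i$ and $\lambda_0$ are bounded above and below, and $\mathbb E(\sum_iY_i-1)_+\asymp n$. Thus $\Sigma_0$ is comparable, as a quadratic form, to $\int\operatorname{Cov}\{X_1(t)\mid Y_1(t)=1\}\,dt$.

In each risk set, the standard deviation of $x_0A+x^\top Z$ is at least $c|x_0|$ and at least $\|x\|_2/2-|x_0|$. It is at most $|x_0|+2\|x\|_2$. This bounds the eigenvalues by absolute constants. ∎

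**Proof of Theorem 1.**

*Step 1: Two designs.* Form $s$ disjoint groups of $q=\lfloor p/s\rfloor$ coordinates. Let $u$ be a set containing one coordinate from each group.

- **Design I.** Choose one group uniformly, fill it with independent fair signs, and set all other coordinates to zero. Put $W_u=\sum_{j\in u}Z_j\in\{-1,1\}$.
- **Design II.** Fill all coordinates with independent fair signs. Put $W_u=s^{-1/2}\sum_{j\in u}Z_j$.

In both designs $W_u$ is symmetric, $\mathbb EW_u^2=1$ and $\mathbb EW_u^4\le3$. Let $\rho=|u\cap u'|/s$. If $\mathbb E\phi(W_u)=0$, then
$$
0\le\mathbb E\,\phi(W_u)\phi(W_{u'})\le\rho\,\mathbb E\phi(W_u)^2.\tag{S1}
$$
In Design I the upper bound is an equality. In Design II it is the inequality of [24], which can be seen directly as follows. Expand $\phi(W_u)$ in products of signs, with coefficient $d_j$ for each product of size $j$. The expectation in (S1) equals $\sum_{j\ge1}d_j^2\binom{\rho s}{j}$, and $\binom{\rho s}{j}\le\rho\binom sj$.

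*Step 2: The alternatives.* Let $a,b\in[0,1/4]$, and put
$$
\pi=\frac r{4m},\qquad \chi=\operatorname{sgn}W_u,\qquad
\bar f=\frac{\exp([aW_u]_1)}{\mathbb E\exp([aW_u]_1)},\qquad h=\pi b\,\mathbb E(\bar f\chi).
$$
By symmetry and the moment bounds, $\mathbb E(\bar f\chi)\ge(a/e)\,\mathbb E\min(|W_u|,1)\ge ca$. Hence $c\pi ab\le h\le\pi b$.

A *spell* is a stretch of follow-up governed by one independent draw of $Z$. Under $P_u$, a spell evolves as follows.

1. In stage two, the sign $S$ is drawn with probability $(1+\pi bS\chi)/2$.
2. During the period, the failure hazard is $\bar f/(1+hS)$. The censoring hazard is $5$ minus this value.
3. At the next visit, the spell ends or continues with respective probabilities
$$
\frac{\pi(1+bS\chi)}{1+\pi bS\chi},\qquad \frac{1-\pi}{1+\pi bS\chi}.
$$

A spell that ends at a visit does so by dropout if $r=1$, and by an update if $r\ge2$. The ending probability is at most $5r/(16m)$, which is allowed by (B1) and (B5), respectively.

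In Design I the truncation is inactive. Therefore $P_u$ satisfies (B1)–(B5) with $M=5$, a constant baseline hazard, and
$$
\theta=\theta_1:=\log\frac{1-h}{1+h},\qquad |\theta_1|\ge c\,\frac rm\,ab.\tag{S2}
$$
Let $P_0$ be the law with $a=b=0$. It has $\theta=0$ and does not depend on $u$.

*Step 3: Telescoping.* Consider the likelihood ratio of $P_u$ to $P_0$ for one spell. Survival factors cancel, because the total hazard is $5$ under both laws. Each exposure contributes $1+\pi bS\chi$, and continuation at the next visit contributes its reciprocal. Only the last period remains. With $S$ its sign, the ratio is as follows.

| End of the spell | Likelihood ratio |
|---|---|
| At a visit | $1+bS\chi$ |
| At time 1 | $1+\pi bS\chi$ |
| By failure | $R_F=(1+\pi bS\chi)\bar f/(1+hS)$ |
| By censoring between visits | $\{5(1+\pi bS\chi)-R_F\}/4$ |

For fixed $S$, each entry has mean one over $Z$. For $R_F$ this follows from the definition of $h$. The variance over $Z$ is at most $b^2$ in the first row and at most $C(a^2+b^2)$ in the others.

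*Step 4: Second moment.* Under $P_0$, the draws of $Z$ are independent of the exposures, spell endings and exits. The number of a subject's spells that end at visits is stochastically at most $\operatorname{Bin}(m,\pi)$. At most one spell ends in another way. If $R_u$ is the likelihood ratio of the whole sample, (S1) gives
$$
\mathbb E_0R_uR_{u'}\le\big[\{1+C\rho(a^2+b^2)\}(1+\pi\rho b^2)^m\big]^n\le\exp\{C\rho n(a^2+rb^2)\}.
$$
For a small constant $c_1$, take
$$
a^2=c_1\min(1,k/n),\qquad b^2=c_1\min\{1,k/(nr)\}.
$$
Then (S2) gives $|\theta_1|\ge cc_1\Delta$.

For independent uniform $u,u'$, we have $s\rho\sim\operatorname{Bin}(s,1/q)$. The assumption on $p$ implies $\log(ep)\le2\log(eq)$ and $s\le2q^{1/(1+\nu)}$. Therefore
$$
\mathbb E_{u,u'}\mathbb E_0R_uR_{u'}
\le\Big\{1+\frac{(eq)^{Cc_1}-1}{q}\Big\}^s
\le\exp\Big[2q^{-\nu/(1+\nu)}\{(eq)^{Cc_1}-1\}\Big].
$$
As $c_1\to0$, this tends to one uniformly in $q\ge1$. So the total variation distance between $P_0^n$ and the uniform mixture of the $P_u^n$ can be made arbitrarily small.

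*Step 5: The class $\mathcal P^\circ$.* Use Design II with $a^2=c_1\min\{k/n,1/\log(enr)\}$. The second-moment bound still applies. Modify $P_u$ by replacing every draw with $|aW_u|>1$ by $Z=0$, keeping all constants unchanged. The result is a Cox model with coefficient $\theta_1$.

The expected total number of draws is at most $nr$. By coupling and Hoeffding's inequality, the modification changes the sample law by at most $2nr\,e^{-1/(2a^2)}$ in total variation. This tends to zero uniformly as $c_1\to0$.

By the cancellation in Step 3, the pair $(S,Z)$ in any risk set has density $1+\pi bS\chi$ relative to a fair sign and an independent modified draw. The modified draw has mean zero. For a unit vector $x$ and an unmodified draw,
$$
\mathbb E\big[(x^\top Z)^2\mathbb 1\{|aW_u|>1\}\big]\le\{3P(|aW_u|>1)\}^{1/2}\le\tfrac12.
$$
Thus Lemma S1 places the modified laws, and $P_0$, in $\mathcal P^\circ$. Compared with Step 4, $a$ is unchanged if $k\le n/\log(enr)$. Otherwise it is smaller by a factor of at most $\sqrt{\log(enr)}$.

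*Step 6: Conclusion.* Choose $c_1$ so that the total variation distance is at most $1/2-\alpha$. Under $P_0$, a valid interval then contains both $0$ and $\theta_1$ with probability at least $1/2-\alpha$. Its expected length is at least $(1/2-\alpha)|\theta_1|$.

For the term $n^{-1/2}$, start from $P_0$ in Design II. Change the failure and censoring hazards to $1+h'S$ and $4-h'S$, with $h'=c/\sqrt n$. This law lies in $\mathcal P^\circ$ and has $\theta\ge2h'$. Its sample likelihood ratio has second moment at most $(1+h'^2)^n$, so the same argument applies. ∎

## S2 Justification of the balanced estimator

### S2.1 Balance and size of the weights

**Lemma S2 (Invariance).** *Program (1) is always feasible. Throughout block $j$, we have $\|B(t)\|_\infty\le1$ and $\Psi_j(B(t))\le H$.*

*Proof.* Both inequalities define closed convex sets that contain zero. Suppose they hold for $B^\circ=B(t_l)$. Then $w=0$ is feasible throughout the period. With $y=m(t-t_l)\le1$,
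$$
B(t)=(1-y)B^\circ+m\int_{t_l}^t(B^\circ+w)\,du
=(1-\kappa y)B^\circ+\kappa m\int_{t_l}^t(B^\circ+w/\kappa)\,du.
$$
These are convex combinations of points in the respective sets. Induction over periods finishes the proof. ∎

**Lemma S3 (The weights are not small).** *With constants depending only on $M$,*
$$
P\Big\{\int_0^1\|w(t)\|_1\,dt<cn\Big\}\le\frac8H+\frac Cn.
$$

*Proof.* Fix a time $t$ in block $j$. Using the unknown law, we construct a large vector that is feasible for (1) with high probability.

Let $\mathcal G_0$ contain the pilot data and all histories through stage one of the block's first visit. Let $\mathcal G$ be the corresponding history at the visit that opens the period containing $t$. Then $\Psi_j$ is $\mathcal G_0$-measurable and $B^\circ$ is $\mathcal G$-measurable.

*Step 1: Compensating for subjects who leave.* Between $\mathcal G_0$ and $\mathcal G$, let $\Lambda_i$ be the cumulative hazard of losing eligibility. It has density at most $\bar\lambda$ between visits and atoms of size at most $(M+1)r/m$ at visits. At most $L-1$ periods elapse, so its total mass is at most $1/4$.

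For an initially eligible subject, start $U_i$ at zero. Between visits, let $dU_i=(U_i-B_i)\,d\Lambda_i$. At an atom of size $q$, replace $U_i$ by $(U_i-qB_i)/(1-q)$. Since $|B_i|\le1$, the quantity $1+|U_i|$ grows by at most the factors $e^{d\Lambda_i}$ and $(1-q)^{-1}$, respectively. Hence $|U_i|\le1/3$.

Put $V_i=U_i$ while the subject is eligible, and $V_i=B_i$ afterwards. For an initially ineligible subject put $V_i=0$. The process $B_i$ is predictable and is constant once eligibility is lost. The definition of $U_i$ therefore makes $V_i$ a martingale starting at zero, with $|V_i|\le1$ and $\langle V_i\rangle\le4\Lambda_i\le1$.

Distinct $V_i$ have no common jumps between visits, and their jumps at a visit are conditionally independent. Also $e^y\le1+y+2y^2$ for $|y|\le2$. For a $\mathcal G_0$-measurable vector $v$, it follows that
$$
\exp\sum_{i:|v_i|\le1}\big(v_iV_i-2v_i^2\langle V_i\rangle\big)
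$$
is a supermartingale. For the other coordinates, $v_iV_i\le v_i^2$. Evaluating $U$ and $V$ at $\mathcal G$ from now on, we obtain
$$
\mathbb E(e^{v^\top V}\mid\mathcal G_0)\le e^{2\|v\|_2^2}.\tag{S3}
$$

*Step 2: A candidate vector.* For a subject eligible at $\mathcal G$, let $I_i^\pm$ indicate that it is still eligible at $t$ and has $S_i(t)=\pm1$. By (B1) and (B4), $p_i^\pm=\mathbb E(I_i^\pm\mid\mathcal G)\ge\kappa$. Define
$$
w_i^\dagger=\frac\kappa2\Big\{(1-B_i^\circ)(1+U_i)\frac{I_i^+}{p_i^+}-(1+B_i^\circ)(1-U_i)\frac{I_i^-}{p_i^-}\Big\}.
$$
Set $w_i^\dagger=0$ for all other subjects. This vector satisfies the first three constraints in (1), and its coordinates are independent given $\mathcal G$. For subjects eligible at $\mathcal G$,
$$
\mathbb E(w_i^\dagger\mid\mathcal G)=\kappa(U_i-B_i^\circ),\qquad
\mathbb E(|w_i^\dagger|\mid\mathcal G)=\kappa(1-B_i^\circ U_i)\ge2\kappa/3.\tag{S4}
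$$

*Step 3: The last constraint.* The vector $x=B^\circ+w^\dagger/\kappa$ has conditional mean $V$. Each of its coordinates ranges over an interval of length at most $2/\kappa$. Hoeffding's lemma and (S3) give
$$
\mathbb E(e^{v^\top x}\mid\mathcal G_0)\le e^{3\|v\|_2^2/\kappa^2}.
$$
Thus $\mathbb E\{\mathcal E(x,v)\mid\mathcal G_0\}\le2$ and $\mathbb E\Psi_j(x)\le4$. By Markov's inequality, $w^\dagger$ is feasible with probability at least $1-4/H$.

*Step 4: Conclusion.* Subjects are eligible at $\mathcal G$ independently, each with probability at least $\frac34e^{-\bar\lambda-M}$. By (S4) and two applications of Chebyshev's inequality, $\|w^\dagger\|_1\ge cn$ except with probability $C/n$. Since $w(t)$ maximizes the $\ell_1$-norm over the feasible set,
$$
P\{\|w(t)\|_1<cn\}\le4/H+C/n.
$$
Apply Markov's inequality to the fraction of such times in $(0,JL/m]$, and recall that $JL/m\ge1/2$. ∎

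### S2.2 Pilot error and bias

Round $\gamma$ toward zero to obtain $g^0\in\Gamma$. Then $|f_{g^0}(Z_i)-f_\gamma(Z_i)|\le C/n$, and $f_\gamma(Z_i)=e^{Z_i^\top\gamma}$. Also $\log|\Gamma|\le C\bar k$.

**Lemma S4 (Pilot error).** $\ \mathbb E\sum_{j=1}^J\|v_j(g^0)\|_2^2\le CnJ\varepsilon^2$.

*Proof.* Let $I$ indicate that a pair is informative. By (B1), $\mathbb E(\zeta\mid I=1,z,z')=\mu_\gamma(z,z')$. The excess loss
$$
T_g=I\{(\zeta-\mu_g)^2-(\zeta-\mu_\gamma)^2\}
$$
has mean $\mathcal R(g)=\mathbb E\,I(\mu_g-\mu_\gamma)^2$. It satisfies $|T_g|\le1$ and $\mathbb ET_g^2\le4\mathcal R(g)$, so $\mathbb Ee^{-T_g/8}\le e^{-\mathcal R(g)/16}$. With $n'\asymp n$ pairs,
$$
\mathbb E\sum_{g\in\Gamma}\exp\Big\{\frac{n'\mathcal R(g)}{16}-\frac18\sum_{\text{pairs}}T_g\Big\}\le|\Gamma|.
$$
Jensen's inequality and the definition of $\hat g$ yield $\mathbb E\mathcal R(\hat g)\le2\mathcal R(g^0)+16\log|\Gamma|/n'$. Since $\mathcal R(g^0)\le C/n^2$ and $\mathcal R\le1$, we get $\mathbb E\mathcal R(\hat g)\le C\varepsilon^2$.

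Take a subject at risk at the start of a block. At any given time in that block, it is eligible and unexposed with conditional probability at least $3\kappa/4$. Each block has length at least $1/(2J)$. Writing $\mathcal R(g)$ as an integral against the failure intensity therefore gives
$$
\mathcal R(g)\ge\frac cJ\sum_j\mathbb E\big[Y_{1j}Y_{2j}(\mu_g-\mu_\gamma)^2(Z_{1j},Z_{2j})\big].
$$

The $i$th coordinate of $v_j(g^0)$ is
$$
\frac{Y_{ij}}{\|\mathbf f_j(\hat g)\|_1}\sum_{i'}Y_{i'j}\big\{f_{g^0}(Z_{ij})f_{\hat g}(Z_{i'j})-f_{\hat g}(Z_{ij})f_{g^0}(Z_{i'j})\big\}.
$$
The term in braces is a bounded multiple of $(\mu_{g^0}-\mu_{\hat g})(Z_{ij},Z_{i'j})$. On the event $\sum_iY_{ij}\ge cn$, Cauchy–Schwarz gives
$$
\|v_j(g^0)\|_2^2\le\frac Cn\sum_{i\ne i'}Y_{ij}Y_{i'j}(\mu_{g^0}-\mu_{\hat g})^2(Z_{ij},Z_{i'j}).
$$
The complementary event has probability at most $e^{-cn}$, and $\|v_j(g^0)\|_2^2\le Cn$ always. Take expectations, using the independence of the two halves and $\varepsilon^2\ge1/n$. ∎

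**Lemma S5 (Bias).** *Let $G(t)=\int_0^t\sum_iw_if_\gamma(Z_i)\lambda_0\,du$. Then*
$$
\mathbb E\sup_t|G(t)|\le C\big(n\Delta+\sqrt n\,r/m+n^{1/3}\big)\log H.
$$

*Proof.* Put $F(t)=\int_0^t\sum_iw_if_\gamma(Z_i)\,du$. Integration by parts and (B3) give $\sup|G|\le2M\sup|F|$.

For $t$ in block $j$, Lemma S2 and induction over blocks show that
$$
\sum_{g\in\Gamma}\omega_j(g)\,\mathcal E\big(B(t),\eta v_j(g)\big)\le H^j|\Gamma|.
$$
Keep the term $g=g^0$ and take logarithms:
$$
\sum_{j'<j}|B_{j'}^\top v_{j'}(g^0)|+|B(t)^\top v_j(g^0)|
\le\frac{3\eta}{\kappa^2}\sum_{j'=1}^J\|v_{j'}(g^0)\|_2^2+\frac{\log|\Gamma|+J\log H}{\eta}.
$$
The first term of $\Psi_j$ also gives $|B(t)^\top\mathbf f_j(\hat g)|\le C\sqrt n\log H$.

Whenever $w_i\ne0$ in block $j$, we have $Z_i=Z_{ij}$. Moreover, $\mathbf f_j(g^0)$ equals $v_j(g^0)$ plus a bounded multiple of $\mathbf f_j(\hat g)$. Replacing $f_\gamma$ by $f_{g^0}$ changes $F$ by at most $C$. Lemma S4 and the choice of $\eta$ now give
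$$
\mathbb E\sup|F|\le\frac{C\log H}{m}\big(\varepsilon\sqrt{nJ\bar k}+J\sqrt n\big)+C.
$$
Separately, $\|B\|_\infty\le1$ gives $\sup|F|\le CnJ/m$.

Write $\Delta(x)$ for $\Delta$ with $x$ in place of $k$. Since $J\le Cr$, the two bounds imply
$$
\mathbb E\sup|F|\le C\{n\Delta(\bar k)+\sqrt n\,r/m+1\}\log H.
$$
Considering separately $s\ge n^{1/4}$ and $s<n^{1/4}$ shows that $\bar k\le5k+n^{1/4}\log n$. The function $\Delta(\cdot)$ is nondecreasing and concave, with $0\le\Delta(x)\le x/n$. Hence $n\Delta(\bar k)\le5n\Delta+Cn^{1/3}$. ∎

### S2.3 Proof of Theorem 2

By predictability of the weights and (B1),
$$
e^{-\theta}D_1(t)-D_0(t)=\sum_i\int_0^tw_ie^{-\theta A_i}\,dN_i=\mathcal M(t)+G(t).\tag{S5}
$$
Here $\mathcal M$ is a martingale with bounded jumps and $\mathbb E\mathcal M(1)^2\le Cn$. Similarly, $e^{-\theta}D_1(1)+D_0(1)$ is a martingale term of variance at most $Cn$ plus a compensator of at least $c\int\|w\|_1\,dt$.

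Apply Lemmas S3 and S5 and Markov's inequality. For $n$ larger than a constant, with probability at least $1-\alpha$,
$$
e^{-\theta}D_1(1)+D_0(1)\ge cn,\qquad
|e^{-\theta}D_1(1)-D_0(1)|\le Cn(n^{-1/2}+\Delta).
$$
If $n^{-1/2}+\Delta$ is below a small constant, both $e^{-\theta}D_1(1)$ and $D_0(1)$ are at least $cn/3$. Taking the logarithm of their ratio proves the claim. Otherwise it follows from $|\check\theta(1)-\theta|\le2M$. ∎

### S2.4 Proof of Theorem 3

*Step 1: The stopping level is reached.* Lemma S5 gives $\sup|G|=o_p(\sqrt n)$. Lemma S3 gives $\int\|w\|_1\,dt\ge cn$ with probability tending to one. The preceding proof then shows that $\bar\theta-\theta=o_p(1)$. Include the independent variable $\bar\theta$ in the initial history.

Each subject fails at most once, so
$$
\sum_i\varphi_i(t)^2=\sum_i\int_0^tw_i^2e^{-2\bar\theta A_i}\,dN_i.
$$
At $t=1$, its compensator is at least $c\int\|w\|_2^2\,dt\ge(c/n)(\int\|w\|_1\,dt)^2$. Its martingale part is $O_p(\sqrt n)$. For small $c_*$, the stopping level is therefore reached with probability tending to one. On that event, $\sum_i\varphi_i(\sigma)^2=c_*n+O(1)$.

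*Step 2: Limit of the estimator.* Consistency of $\bar\theta$ shows that the optional variation satisfies $[\mathcal M](\sigma)/(c_*n)\to1$ in probability. We use Rebolledo's theorem [2, Theorem II.5.1] in the following form. If square-integrable martingales start at zero, have jumps bounded by constants tending to zero, and have terminal optional variation tending to one in probability, then their terminal values converge to $\mathcal N(0,1)$. Thus $\mathcal M(\sigma)/\sqrt{c_*n}\Rightarrow\mathcal N(0,1)$.

Since the $\varphi_i$ are bounded, $D_0(\sigma)+D_1(\sigma)\ge cn$ with probability tending to one. By (S5), the same holds for $D_0(\sigma)$ with a smaller constant. Expanding the logarithm gives
$$
\frac{D_0(\sigma)\{\check\theta(\sigma)-\theta\}}{\sqrt{c_*n}}\Rightarrow\mathcal N(0,1)
$$
for the log ratio before projection.

The projection onto $[-M,M]$ matters only if $\theta$ lies within $O(n^{-1/2})$ of $\pm M$, where it can make the interval conservative. To have exact limiting coverage there as well, $\check\theta(\sigma)$ in Section 3 and Theorem 3 must be taken without the projection, and we define it so.

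*Step 3: Limit of the bootstrap.* The $\varphi_i(\sigma)$ are uniformly bounded, and their squares sum to $c_*n\{1+o_p(1)\}$. Moreover,
$$
\sum_i\varphi_i(\sigma)=e^{-\bar\theta}D_1(\sigma)-D_0(\sigma)=o_p(n).
$$
Given the data, $\sum_i\xi_i\varphi_i(\sigma)$ is a sum of independent terms under the wild bootstrap. Under Efron's bootstrap, it is a centered sum of i.i.d. draws from the $\varphi_i(\sigma)$. In both cases its conditional variance is $c_*n\{1+o_p(1)\}$ and Lyapunov's condition holds.

The bootstrap quantiles, multiplied by $D_0(\sigma)/\sqrt{c_*n}$, therefore converge in probability to the standard normal quantiles. Together with Step 2, this gives the coverage and the length. ∎

## S3 Proof of Theorem 4

*Step 1: The laws.* Put $\delta=\sqrt{\log p/n}$. The assumptions imply $s\to\infty$ and $\delta^2\le n^{-1/2}$, and eventually $\log n\le4\log p$. Choose $a>0$ with
$$
\sqrt n\,a^2\to\infty,\qquad a^2=o(\delta),\qquad a^2\le s\delta^2.
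$$
Let $Z$ be uniform on $\{-1,1\}^p$ conditioned on $|W|\le2$, where $W=s^{-1/2}\sum_{j\le s}Z_j$. Given $Z$, draw the exposures independently with
$$
\mathbb E(S\mid Z)=(W^2-\mathbb EW^2)/8.
$$
Put $\mu_0=(1-e^{-2})/2$ and $\theta=8\lambda/\mu_0$. The failure hazard is $e^{\theta A+aW}$, and the censoring hazard is $2$ minus this value. There are no updates and no dropouts at visits.

The total hazard is constant, so exit times are independent of the covariate paths. The eigenvalues of $\operatorname{Cov}(Z)$ are among $1$, $\mathbb EW^2$ and $(s-\mathbb EW^2)/(s-1)$. The variable $W$ converges in law to a standard normal variable conditioned on $[-2,2]$. For large $n$, Lemma S1 therefore applies, and $v=\operatorname{Var}(W^2)$ is bounded away from zero.

*Step 2: Concentration.* Write $\mathbb D\phi=n^{-1}\sum_i\int\phi(X_i)\,dN_i$. This is an i.i.d. average with mean $\mu_0\,\mathbb E\{\phi(X)e^{\theta A+aW}\}$.

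We have $\mathbb E(Z_j\mid W,A)=\mathbb 1\{j\le s\}W/\sqrt s$, and $W$ is symmetric given $A$. Hence the means of $\mathbb DZ_j$ and $\mathbb D(AZ_j)$ are at most $Ca/\sqrt s\le C\delta$ in absolute value. Given the exit times, every risk set is an i.i.d. sample from the law of $X$.

Hoeffding's inequality and a union bound now show that, with probability tending to one, all of the following are at most $C\delta$ in absolute value:

- $\mathbb DZ_j$ and $\mathbb D(AZ_j)$, for all $j$;
- the unweighted risk-set means of $A-\frac12$, $Z_j$ and $AZ_j$, for all $j$ and all exit times.

On this event, for $\beta=(x,0)$ with $|x|\le1$,
$$
|\bar Z_j(t,\beta)|\le C\delta,\qquad
\Big|\bar A(t,\beta)-\frac{e^x}{1+e^x}\Big|\le C\delta.
$$
Consequently, for each confounder $j$,
$$
|\partial_j\ell_n(\beta)|\le C\delta,\qquad
\Big|\frac1n\sum_i\psi_{iA}(\beta)\psi_{ij}(\beta)\Big|\le C\delta.\tag{S6}
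$$
The constants in this step are absolute. In particular, they do not depend on $C_1$ or $C_2$.

*Step 3: The Lasso solution.* Symmetry in $W$ and a Taylor expansion give
$$
\mathbb E\{(A-\tfrac12)e^{\theta A+aW}\}=\frac\theta4+\frac{va^2}{32}+O(\delta^2),\qquad
\mathbb D1=\mu_0+O_p(\delta).
$$
Uniformly for $0\le x\le2\theta$, we have $\bar A(t,(x,0))=\bar A(t,0)+x/4+O_p(\delta^2)$. Conditioning on the exit times shows that the average of $|\bar A(t,0)-\frac12|$ over these times is $O_p(n^{-1/2})$. Therefore, uniformly in the same range,
$$
\partial_A\ell_n(x,0)=\frac{\mu_0}4\Big(\theta+\frac{va^2}8-x\Big)+O_p(n^{-1/2}).
$$
With probability tending to one, the equation $\partial_A\ell_n(x,0)=\lambda$ has a positive root
$$
\hat x=\theta/2+va^2/8+O_p(n^{-1/2}).
$$
For large $C_1$, (S6) shows that $(\hat x,0)$ satisfies the Lasso optimality conditions, strictly in every confounder coordinate. The partial likelihood is strictly concave in $x$, so this is the unique solution. This proves the first claim.

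*Step 4: The debiased intervals.* For large $C_2$, (S6) forces $\hat u=0$. Hence $\hat\tau^2=n^{-1}\sum_i\psi_{iA}(\hat\beta)^2=\mu_0/4+O_p(\delta)$, and
$$
\tilde\theta=\hat x+\lambda/\hat\tau^2=\theta+va^2/8+O_p(n^{-1/2}).
$$
Under either scheme, the bootstrap deviation has conditional mean zero and variance at most $1/(n\hat\tau^2)$. By Chebyshev's inequality, both endpoints of the basic interval lie within $O_p(n^{-1/2})$ of $\tilde\theta$. Since $\sqrt n\,va^2\to\infty$, the coverage tends to zero. ∎
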